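# The Sample Complexity of Multi-Agent Reward Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward assignment, the model behind CollaQ (Zhang et al., 2020), divides the rewards of an environment among agents to maximize the sum of their individual optimal values. One of its motivations is to avoid the sample cost of a joint value function. We determine its own sample cost. Consider $K\ge2$ agents, $M$ known reward sites, and a discounted MDP with $N$ state-action pairs, accessed through a simulator. Learning an assignment with error $\varepsilon$ per agent takes
$$\Theta\!\left(\frac{N}{(1-\gamma)^3\varepsilon^2}\cdot\frac MK\log K\right)$$
samples in the worst case. This is tight up to absolute constants when $\gamma\ge1/2$, $\varepsilon\le c$, $M\ge CK$ and $CM\log K\le N\le K^{M/K}$, for absolute constants $c,C$. For fixed $K$ and large $M$ and $N/M$, it takes $\Omega(NM)$ samples even to improve by a constant on the fraction $1/K$ of the optimum that one agent obtains alone. In contrast, for fixed $K,\gamma,\varepsilon$, the joint value function of independently moving agents with a known team reward can be estimated from $O(N\log N)$ samples.

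## 1 Introduction

Sample efficiency is a central obstacle in multi-agent reinforcement learning (MARL). It is often attributed to the joint state space, which is exponential in the team size, and many methods therefore decompose the team problem into individual ones.

Zhang et al. (2020) propose to decompose the *reward*. Each agent receives a share of the external reward and solves its own MDP, and the shares are optimized jointly. Their Theorem 1 shows that a near-optimal share for an agent can depend on nearby agents only. This is an existence result, and it leaves open how many samples are needed to *learn* a good assignment.

Our *key* observation is that their objective is not an expected team return. The best owner of a reward is the agent with the largest expected number of discounted visits to it. The objective therefore compares expectations site by site, and these comparisons can encode a hidden system of equations.

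We use this to bound how sample-efficient any implementation can be. In the parameter ranges of Sec. 2, we show that **(1)** the single-agent sample complexity is multiplied by $(M/K)\log K$, the description length of an assignment per agent; **(2)** for a fixed team size, $o(NM)$ samples guarantee essentially no benefit from having more than one agent; and **(3)** the joint value function can need almost quadratically fewer samples, if agents move independently and the team reward is known. The lower bounds allow adaptive sampling, full observation and unlimited computation.

**Related Works.** We know of no earlier sample complexity bound for this objective. The closest lower bounds concern reward-free and multi-reward RL (Jin et al., 2020; Wu et al., 2021; Chen and Zhang, 2026). There the learner must perform well for *every* reward in a family. Here it selects the rewards itself and is scored only on its selection, so those bounds do not apply.

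## 2 Learning a Multi-Agent Reward Assignment

**Basic Setting.** There are $K$ agents in a finite MDP with kernel $P$ and discount $\gamma\in[1/2,1)$. Write $h=1/(1-\gamma)$. Action sets may depend on the state, and there are at most $N$ state-action pairs in total. The external reward $r_e$ takes values in $[0,1]$ and is nonzero on at most $M$ pairs, called *sites*. Agent $i$ starts at $s_i$ and has a preference vector $w_i\ge1$. Logarithms are natural.

Let $V(s;r)$ be the optimal discounted value from $s$ under reward $r$. The objective of Zhang et al. (2020, Eqn. 1) is to choose $R=(r_1,\dots,r_K)$ maximizing
$$J(R)=\sum_{i=1}^K V(s_i;r_i)\qquad\text{s.t.}\quad r_i\ge0,\quad\sum_{i=1}^K w_i\odot r_i\le r_e. \tag{1}$$
Denote the optimum by $J^*$. The function $J$ is convex, and the feasible set is a product of simplices. Hence some optimum is *integral*: $r_i=\mathbf 1_{B_i}\,r_e/w_i$ for disjoint sets of sites $B_1,\dots,B_K$.

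### 2.1 Basic Assumption

**Assumption 1.** *The learner knows everything except $P$. It adaptively queries state-action pairs, and each query returns an independent sample of the next state. It then outputs a feasible assignment $\hat R$.*

Let $T^*=T^*(K,M,N,\gamma,\varepsilon)$ be the smallest query budget with which some randomized learner achieves $J(\hat R)\ge J^*-\varepsilon K$, with probability at least $2/3$, on every instance.

A method may leave its assignment implicit and output only deterministic stationary policies $\pi_1,\dots,\pi_K$. We call it a *policy learner* and give it the most favorable score, $\max_R\sum_iV^{\pi_i}(s_i;r_i)$ over feasible $R$.

### 2.2 The Cost of Learning the Optimal Assignment

**Theorem 1.** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $2\le K\le M\le N$ and $0<\varepsilon\le1$, then*
$$T^*\le C\,\frac{Nh^3}{\varepsilon^2}\left(\frac MK\log K+\log N\right).$$

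*(b) If $K\ge2$, $M\ge CK$, $N\ge CM\log K$ and $0<\varepsilon\le ch$, then*
$$T^*\ge c\,\frac{Nh^3}{\varepsilon^2}\cdot\frac MK\log K.$$
*This lower bound also holds for policy learners, and with all $w_i=1$.*

Where both parts apply, they match whenever $N\le K^{M/K}$. For two agents and $M$ a small constant fraction of $N$, the rate is $\Theta(N^2h^3/\varepsilon^2)$.

One might settle for a coarse approximation. Giving every site to the best single agent earns at least $J^*/K$. By Lemma 1, that agent can be selected up to error $\varepsilon\le1$ with $O(Nh^3\log(NK)/\varepsilon^2)$ samples. Any constant improvement on this ratio already costs a factor of order $M$.

**Theorem 2.** *For every $K\ge2$ and $\eta\in(0,1)$ there are $c',C'>0$ such that the following holds for $M\ge C'$ and $N\ge C'M$. Every learner using at most $c'NM$ queries has an instance with $J^*=K\gamma^2h$ on which*
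$$\mathbb E\,J(\hat R)\le\left(\frac1K+\eta\right)J^*.$$
*All agents have $w_i=1$ and start in the same state. The bound also holds for policy learners.*

In this instance every agent is local to every other, so locality loses nothing. The whole loss is statistical.

**Limitation.** The hard instances have actions with many possible successors. If every action has boundedly many, estimating each row of $P$ removes the factor $M$. We do not optimize constants or claim computational efficiency. Our results concern objective (1), and do not bear on the StarCraft results of CollaQ, whose networks are trained on the team reward.

### 2.3 Comparison with the Joint Value Function

**Proposition 1.** *Suppose the agents move independently according to $P$ and share a known reward in $[0,K]$, which may be any function of the joint state and action. For $N\ge2$ and $\varepsilon\le1$, $O(K^2Nh^3\log N/\varepsilon^2)$ queries suffice to estimate the optimal joint $Q$-function everywhere within $\varepsilon K$, with probability at least $2/3$.*

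This is a bound of the kind known for factored MDPs, included for comparison. At fixed $K,\gamma$ and small fixed $\varepsilon$, the joint problem costs $O(N\log N)$ samples, while (1) can cost $\Theta(N^2)$.

## 3 Hard Instance for Nontrivial Collaboration

We first describe a device used in both lower bounds, and then the instance for Theorem 2.

**Checks.** Fix a prime $q$ and $k\ge3$. Let $W\subseteq\mathbb F_q^k$ be a subspace whose uniform distribution has pairwise independent uniform coordinates, and put $Z=\mathbb F_q^k/W$. A *check system* of density $\Delta$ consists of $E=\Delta D$ tuples $v_e\in[D]^k$. It defines a linear map $H:\mathbb F_q^D\to Z^E$ by
$$(H\sigma)_e=(\sigma_{v_{e,1}},\dots,\sigma_{v_{e,k}})+W.$$
Call the system *$\kappa$-independent* if, for uniform $\sigma$, every set of at most $\kappa E$ coordinates of $H\sigma$ is jointly uniform. We always use the systems of Lemma 2, for which $\kappa$ depends only on $k$ and $\Delta$. We write $\mathbb E_e$ for the average over checks.

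**Banks.** Fix an offset $z^0\in Z^E$. A *bank* is a state with $L$ actions, called *arms*. Draw a uniform index $a^*\in[L]$ and independent uniform secrets $\sigma^1,\dots,\sigma^L\in\mathbb F_q^D$, and write $\sigma^*=\sigma^{a^*}$.

- The *good arm* $a^*$ has the word $z^{a^*}=z^*=H\sigma^*$.
- Every other arm is a *decoy*, with word $z^a=z^0+H\sigma^a$.

An arm's transitions depend only on its word. We will choose $z^0$ so that decoys have low value. On any $\kappa E$ coordinates, however, good and decoy words have the same law.

**Environment.** Let $\xi=\eta/8$. Choose a prime $q\ge\max(K,3)$ with $\sqrt{(\log q)/q}\le\xi$, and set
$$k=q,\quad W=\{(\alpha+\beta j)_{j\in\mathbb F_q}:\alpha,\beta\in\mathbb F_q\},\quad\Delta=\lceil q/\xi^2\rceil,\quad D=\lfloor M/q\rfloor,\quad L=\lfloor N/2\rfloor.$$

- All agents start at one bank. Arm $a$ leads to the state $(e,z^a_e)$ for a uniform $e$.
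- At a state $(e,z)\in[E]\times Z$, the agent chooses a vector $y$ in the coset $z$. It moves to $(v_{e,j},y_j)$ for a uniform $j$.
- The states in $[D]\times\mathbb F_q$ are the sites. Each is absorbing, with one action and $r_e=1$.

There are $L+Eq^q+qD\le N$ pairs when $C'$ is large. The good arm lets the team divide the sites perfectly, with agent $i$ taking the sites $(v,\sigma^*_v+i)$.

## 4 Hard Instance for the Sharp Rate

Theorem 1(b) needs $\Omega(K)$ independent secrets, each of $\Omega((M/K)\log K)$ bits. We encode about $\log K$ bits in the choice of one site from a block. Half of the agents search for secrets. The other half put a price on every site, which makes it best for a searcher to hold one site per block.

**Parameters.** Let $G=\lfloor K/2\rfloor$ and $C_0=6000$. Choose $\ell$ with $C_0G\le2^\ell<2C_0G$, and let $m=\lfloor M/2^\ell\rfloor$. The $D=m\ell$ variables are the pairs $(b,t)\in[m]\times[\ell]$, and $b$ is the variable's *block*.

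Take $q=2$, $k=3$ and $\Delta=32$, and let $W$ be the even-weight subspace. Thus $Z=\mathbb F_2$, and each check computes a parity. Let $b_{e,j}$ be the block of $v_{e,j}$, and set
$$L=\left\lfloor\frac N{2G}\right\rfloor,\qquad\Lambda=\frac{\gamma^3h}{3(1+\gamma)C_0}\ge\frac h{36C_0},\qquad\theta=\frac{600\,\varepsilon}\Lambda.$$
Since $\varepsilon\le ch$, choosing $c$ small makes $\theta$ smaller than any prescribed absolute constant.

**Sites.** The sites are absorbing states $(b,y)\in[m]\times\mathbb F_2^\ell$, with one action and $r_e=1$. We call $b$ the block and $y$ the label of the site. There is also an absorbing *dead state* without reward. If $K$ is odd, one agent starts there.

**Searchers.** Each of $G$ searchers starts at its own independent bank.

- Arm $a$ stays at the bank with probability $\gamma$. Otherwise it draws a uniform $e$ and moves to a *check state* $(e,z)$. The bit $z$ equals $z^a_e$ with probability $(1+\theta)/2$.
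- At $(e,z)$ the agent chooses $\beta\in\mathbb F_2^3$ of parity $z$. For each $j\in[3]$ it moves to the *bit state* $(v_{e,j},\beta_j)$ with probability $1/(3C_0)$. The remaining probability goes to the dead state.
- At a bit state $((b,t),\beta')$ the agent moves to a site $(b,y)$ of its choice with $y_t=\beta'$.

**Collectors.** Define the *price* of a site by
$$p(b,y)=\frac\Lambda2\,\mathbb E_e\,\#\{j:b_{e,j}=b\}.$$
Partition the labels into $G$ classes of size at most $2C_0$, one for each collector. A collector starts at its own state, which has one action. It moves to each site $(b,y)$ with $y$ in its class with probability $p(b,y)/(\gamma h)$, and otherwise to the dead state. These site probabilities sum to at most $2C_0\cdot3\Lambda/(2\gamma h)\le1$. Each site is thus worth exactly its price to one collector, and nothing to the other collectors.

**Size.** The banks use at most $N/2$ pairs. The other states use at most $M+M\ell+8E+G+1=O(M\log K)$ pairs, which is at most $N/2$ for large $C$.

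**Action Sets.** Every choice can be replaced by a binary tree with all leaves at equal depth, placing each arm's self-loop at its leaf. This multiplies the size by $O(1)$. It multiplies searcher values by a common factor $\gamma^{O(\log N)}$, which we absorb into $\Lambda$. So if $h\ge\log N$, Theorem 1(b) holds with two actions per state and different constants.

## 5 Related Work

Azar et al. (2013) established the single-agent rate $\tilde\Theta(Nh^3/\varepsilon^2)$. Our Lemma 1 follows their variance analysis, and the self-loop that produces $h^3$ in the lower bound is a standard device from that literature. Lu et al. (2024) give simulator-based bounds for factored MDPs. Chen et al. (2026) study learning with submodular team rewards.

Serving many rewards is known to cost more than serving one. The overhead is the number of states for arbitrary rewards (Jin et al., 2020), and the smaller of that number and the dimension for linear families (Wu et al., 2021). It is logarithmic in the size of a finite family (Ridel and Cohen, 2026; Chen and Zhang, 2026). Wang (2026) treats multi-objective RL with a simulator. Our upper bound uses the same union-bound principle, weighted by the size of each agent's share. The main new content is in the lower bounds.

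For two agents with fixed policies and unit rewards and preferences, evaluating (1) amounts to estimating an $\ell_1$ distance. At constant accuracy this takes $\Theta(M/\log M)$ samples (Valiant and Valiant, 2011). Our instances reach order $M$ per arm by letting agents make decisions after the unknown transition.

Hiding satisfiability through limited independence comes from property testing (Bogdanov et al., 2002; Ben-Sasson et al., 2005). The use of pairwise independent predicates follows Austrin and Mossel (2009) and Benabbas et al. (2012), and Lemma 2 is a standard expansion argument. Hiding one good arm among many follows bandit lower bounds (Mannor and Tsitsiklis, 2004).

## 6 Conclusion

In the stated parameter range, reward assignment multiplies the single-agent sample complexity by $(M/K)\log K$, and no learner avoids this factor in the worst case. A better guarantee must use further structure, such as sparse transitions, or optimize a different objective.

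## A Proof and Lemmas

### A.1 Lemmas

**Lemma 1.** *Consider an MDP with at most $N$ pairs and a fixed reward in $[0,1]$. Let each row of $\hat P$ be the empirical law of $n$ independent draws from that row of $P$. Different rows may be dependent. Put $\omega=h^3\log(3N/\delta)/n$. With probability at least $1-\delta$, the two optimal $Q$-functions satisfy*
$$\|\hat Q-Q\|_\infty\le7\sqrt\omega+8\omega.$$

*Proof.* We use the empirical Bernstein inequality (Audibert et al., 2009, Theorem 1). For $n$ i.i.d. variables in $[0,h]$ with empirical variance $\hat v$, the sample mean has error at most $\sqrt{2\hat vt/n}+3ht/n$, with probability at least $1-3\exp(-t)$.

Let $\lambda=\omega/h^3$, let $V$ be the true optimal value, and let $\mathrm{sd}(f)$ be the vector of standard deviations of $f$ under the rows of $\hat P$. By a union bound, with probability at least $1-\delta$,
$$|(\hat P-P)V|\le\sqrt{2\lambda}\,\mathrm{sd}(V)+3h\lambda. \tag{2}$$

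Let $\pi^*$ and $\hat\pi$ be deterministic optimal policies for $P$ and $\hat P$. Write $\hat P^\pi$ for the transition matrix on pairs, and $\Gamma_\pi=(I-\gamma\hat P^\pi)^{-1}$. This matrix is nonnegative with row sums $h$. The Bellman equations give
$$\gamma\Gamma_{\pi^*}(\hat P-P)V=\hat Q^{\pi^*}-Q\le\hat Q-Q\le\gamma\Gamma_{\hat\pi}(\hat P-P)V. \tag{3}$$

By the law of total variance, $\gamma^2(I-\gamma^2\hat P^\pi)^{-1}\mathrm{sd}(\hat V^\pi)^2$ is the variance of the return, and so is at most $h^2$. Also $\Gamma_\pi(I-\gamma^2\hat P^\pi)=\gamma I+(1-\gamma)\Gamma_\pi$ is nonnegative with row sums at most $2$. Hence $\gamma^2\Gamma_\pi\mathrm{sd}(\hat V^\pi)^2\le2h^2$, and Cauchy–Schwarz gives $\gamma\Gamma_\pi\mathrm{sd}(\hat V^\pi)\le\sqrt{2h^3}$.

Let $\mathcal E$ be the larger of $\|\hat Q^{\pi^*}-Q\|_\infty$ and $\|\hat Q-Q\|_\infty$. For both policies, $\mathrm{sd}(V)\le\mathrm{sd}(\hat V^\pi)+\mathcal E$. So (2) and (3) give
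$$\mathcal E\le2\sqrt\omega+\sqrt{2\lambda}\,h\mathcal E+3h^2\lambda.$$
If $h^2\lambda\le1/8$, this yields $\mathcal E\le4\sqrt\omega+6h^2\lambda\le7\sqrt\omega$. Otherwise $\mathcal E\le h\le8\omega$. ∎

**Lemma 2.** *For integers $k\ge3$ and $\Delta\ge1$ there is $\kappa\in(0,1]$ such that, for all $D$ and all $q,W$ as in Sec. 3, a $\kappa$-independent check system of density $\Delta$ exists.*

*Proof.* Choose all entries $v_{e,j}$ independently and uniformly. In a fixed set of $s\le D/k$ tuples, call an entry a *repeat* if it equals an earlier entry. The probability of at least $3s/2$ repeats is at most $2^{ks}(ks/D)^{3s/2}$. There are at most $(3E/s)^s$ such sets, so the probability that one of them has this many repeats is at most
$$\left(3\Delta2^kk^{3/2}\sqrt{s/D}\right)^s.$$
For small enough $\kappa$, every $1\le s\le\kappa E$ satisfies $s\le D/k$ and makes this at most $4^{-s}$. We can therefore fix a system in which all these sets have fewer than $3s/2$ repeats.

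A variable occurring $t\ge2$ times contributes $t-1\ge t/2$ repeats. So each such set has fewer than $3s$ entries whose variable occurs more than once in the set. In particular, one of its tuples has at most two such entries.

Suppose some set of at most $\kappa E$ coordinates of $H\sigma$ is not jointly uniform. Then the corresponding linear map is not onto. So there is a nonempty $F$ with $|F|\le\kappa E$, and nonzero vectors $\alpha_e\in W^\perp$ for $e\in F$, such that
$$\sum_{e\in F}\sum_j\alpha_{e,j}\,\sigma_{v_{e,j}}=0\quad\text{for all }\sigma.$$
By pairwise independence, each $\alpha_e$ has at least three nonzero coordinates. Hence some variable occurs exactly once in $F$ and has a nonzero coefficient, a contradiction. ∎

Call the arms of a bank *$(n,\xi)$-opaque* if the first $n$ samples of an arm with word $z$ can be generated as a fixed function of $(I,\rho,z|_I)$. Here $I\subseteq[E]$ is a random set with $\mathbb E|I|\le\xi\kappa E$, $\rho$ is noise, and the law of $(I,\rho)$ does not depend on $z$.

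**Lemma 3.** *Let an instance contain a bank that is independent of the rest of the instance. Suppose its arms are $(n,\xi)$-opaque, with $n\ge1$ and $\kappa E\ge2$. Let $Y$ be the learner's output, $\bar T$ its expected number of queries to this bank, and $\mathbf e$ an independent uniform check. There is a coupling under which*
$$(Y,a^*,\mathbf e,z^*_{\mathbf e})=(\tilde Y,a^*,\mathbf e,\zeta)$$
*except with probability at most $4\xi+\bar T/(\xi nL)$. Here $\tilde Y$ is a legal output, $\zeta$ is uniform on $Z$, and the four variables on the right are independent.*

*Proof.* First define a *null run*, in which every arm has an independent decoy word $\tilde z^a$. Generate the first $n$ samples of arm $a$ from its own $(I_a,\rho_a)$, and later samples from its full word and fresh noise. Let $\tilde Y$ be the output. Draw $a^*,\mathbf e,\zeta$ uniformly, independently of each other and of this run.

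Put $I=I_{a^*}$. Let $\mathcal G$ be the event that $|I|\le\kappa E/2$ and $\mathbf e\notin I$. The first condition fails with probability at most $2\xi$, and the second with probability at most $\xi$.

On $\mathcal G$, draw $z^*$ uniformly from the image of $H$ subject to
$$z^*|_I=\tilde z^{a^*}|_I,\qquad z^*_{\mathbf e}=\zeta.$$
Outside $\mathcal G$, draw it uniformly from that image without conditions. The *real run* replaces the word of arm $a^*$ by $z^*$ and keeps all other randomness.

To check its law, condition on $a^*$, $\mathbf e$, the other words, the rest of the instance, the learner's coins, and all sets and noise. On $\mathcal G$ we have $|I|+1\le\kappa E$. By $\kappa$-independence, the prescribed values are uniform on $Z^{I\cup\{\mathbf e\}}$, and this is also the marginal of $H\sigma$ on those coordinates. Thus $z^*$ is conditionally uniform on the image of $H$, as required.

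Say an arm is *opened* at its $(n+1)$-st query. On $\mathcal G$, the two runs agree until $a^*$ is opened. Let $O$ consist of the first $\lfloor\xi L\rfloor$ arms opened in the null run, or all of them if there are fewer. By independence, $\Pr[a^*\in O]\le\xi$. By Markov's inequality, the real run makes more than $\xi nL$ queries to the bank with probability at most $\bar T/(\xi nL)$.

Suppose $\mathcal G$ holds and neither of these two events occurs. The real run then opens at most $\lfloor\xi L\rfloor$ arms. If it opened $a^*$, the null run would do so at the same step, giving $a^*\in O$. So $a^*$ is never opened, and $Y=\tilde Y$. ∎

### A.2 Thm. 1(a) and Prop. 1

*Proof of Theorem 1(a).* Query each pair $n$ times. Output an integral assignment maximizing the objective $\hat J$ of the empirical MDP.

For every agent $i$ and set of sites $B$, apply Lemma 1 to the reward $\mathbf 1_Br_e/w_i$ with
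$$\delta=\left[3K(M+1)\binom M{|B|}\right]^{-1}.$$
These failure probabilities sum to at most $1/3$. Suppose no failure occurs.

We have $\log\binom Mb\le b\log(3M/b)$. The right side, read as $0$ at $b=0$, is concave and increasing on $[0,M]$. For disjoint $B_1,\dots,B_K$, the average size is at most $M/K$. The average of the corresponding values of $\omega$ is therefore at most
$$\bar\omega=\frac{h^3}n\left[\log\big(9NK(M+1)\big)+\frac MK\log(3K)\right].$$
By concavity of the square root, $|\hat J-J|\le K(7\sqrt{\bar\omega}+8\bar\omega)$ on all integral assignments.

Take the least $n$ with $\bar\omega\le(\varepsilon/30)^2$. The error is then at most $\varepsilon K/2$, so the output is $\varepsilon K$-optimal. Since $K\le M\le N$, the budget $Nn$ has the stated order. ∎

*Proof of Proposition 1.* Draw $K$ batches of $n$ samples at every pair. Given a joint pair $((x_i,a_i))_{i\le K}$, form its $t$-th sample by taking, for each $i$, sample $t$ of batch $i$ at $(x_i,a_i)$. This gives $n$ independent draws from the product kernel.

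The joint MDP has at most $N^K$ pairs, and Lemma 1 allows dependence between rows. Apply it to the team reward divided by $K$, with $\delta=1/3$ and $n=O(Kh^3\log N/\varepsilon^2)$. The total number of queries is $KNn$. ∎

### A.3 Thm. 1(b)

*Proof.* Use the instance of Sec. 4, with all $w_i=1$, and let $\xi=1/200$. Choose $C$ large and $c$ small, so that $\kappa E\ge2$, $L\ge2$ and $\theta\le\xi\kappa$.

**The offset.** By Hoeffding's inequality, a uniform word agrees with a fixed $H\sigma$ on more than $5E/8$ coordinates with probability at most $\exp(-E/32)=\exp(-D)$. There are $2^D$ choices of $\sigma$. We can thus fix $z^0$ that agrees with every $H\sigma$ on at most $5E/8$ coordinates. By linearity, every decoy word has the same property.

**The value of an assignment.** Let a searcher own the set of sites $B$. Say $B$ *serves* the bit state $((b,t),\beta')$ if it contains a site $(b,y)$ with $y_t=\beta'$. Define
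$$g_e(z;B)=\max_{\beta\text{ of parity }z}\#\{j:B\text{ serves }(v_{e,j},\beta_j)\},\qquad o_e(B)=\sum_{j=1}^3|B\cap\text{block }b_{e,j}|.$$
The check state $(e,z)$ has value $\gamma^2h\,g_e(z;B)/(3C_0)$. Repeating an arm until it leaves the bank contributes an expected discount $\gamma/(1+\gamma)$. Moreover, the total price of $B$ is $\frac\Lambda2\mathbb E_eo_e(B)$. So the value of arm $a$ minus the price of $B$ is $\Lambda\,\mathbb E_eu_e(z^a_e;B)$, where
$$u_e(z;B)=\frac{1+\theta}2g_e(z;B)+\frac{1-\theta}2g_e(z+1;B)-\frac12o_e(B).$$

Let $J_0$ be the total price of all sites, and let $z^{i,a}$ be the words of bank $i$. An integral assignment giving $B_i$ to searcher $i$ satisfies
$$J\le J_0+\Lambda\sum_{i=1}^G\max_a\mathbb E_eu_e(z^{i,a}_e;B_i). \tag{4}$$
Equality holds if every remaining site goes to its collector.

Define $\sigma(B)\in\mathbb F_2^D$ block by block. It is the label of the site of $B$ in that block if there is exactly one, and zero otherwise. Each check $e$ falls into one of three cases.

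1. Each $b_{e,j}$ contains exactly one site of $B$. Then $o_e=3$. Also $g_e(z;B)=3$ if $(H\sigma(B))_e=z$, and $g_e(z;B)=2$ otherwise. Accordingly, $u_e$ is $1+\theta/2$ or $1-\theta/2$.
2. The block $b_{e,j}$ meets $B$ for exactly $t\le2$ indices $j$. Then $g_e\le t\le o_e$, so $u_e\le t/2\le1$.
3. Every $b_{e,j}$ meets $B$, and one contains at least two sites of $B$. Then $g_e\le3$ and $o_e\ge4$, so $u_e\le1$.

In every case,
$$u_e(z;B)\le1+\frac\theta2\,\mathbf 1\{(H\sigma(B))_e=z\}. \tag{5}$$

**The optimum.** Process the searchers in order. In each block, searcher $i$ takes the site whose label is that block of its good secret, if the site is free. Otherwise it takes the first free site. Its secret is independent of earlier choices, so the desired site is occupied with probability at most $G/2^\ell\le1/C_0$.

Every check is then in case 1. Let $\phi_i$ be the fraction of checks on which $H\sigma(B_i)$ differs from the good word of bank $i$. We have $\mathbb E\phi_i\le3/C_0$, and equality in (4) gives
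$$J^*\ge J_0+\Lambda\sum_i\left(1+\frac\theta2-\theta\phi_i\right). \tag{6}$$

**The learner's score.** Round $\hat R$ by giving each site $x$ to agent $i$ with probability $\hat r_i(x)$. By convexity, the expected objective after rounding is at least $J(\hat R)$.

Let $A_i$ be the fraction of checks on which $H\sigma(B_i)$ agrees with the good word of bank $i$, averaged over the rounding only. Decoys have agreement at most $5/8$, and $\max(5/8,t)\le5/8+3t/8$ on $[0,1]$. So (4) and (5) give
$$J(\hat R)\le J_0+\Lambda\sum_i\left(1+\frac\theta2\Big(\frac58+\frac38A_i\Big)\right). \tag{7}$$

For a policy learner, let $A_i$ instead indicate that searcher $i$ plays its good arm. The score is attained at an integral assignment, and (4) holds with the played arm in place of the maximum. Thus (7) bounds this score too.

Writing bars for averages over searchers, (6) and (7) show that the loss is at least
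$$\frac{\Lambda\theta G}2\left(\frac38(1-\bar A)-2\bar\phi\right). \tag{8}$$

**Opacity.** Let $n=\lfloor\xi^2\kappa^2hE/\theta^2\rfloor\ge1$. For the first $n$ samples of an arm, first draw which of them leave the bank and which checks they use. These draws do not depend on the word. Check $e$ is used $n_e$ times, where $\mathbb En_e=n/(hE)$.

The $n_e$ observed bits have one of two product laws, according to $z_e$. Their Bhattacharyya coefficient is $(1-\theta^2)^{n_e/2}$, so their total variation distance satisfies
$$\tau_e\le\sqrt{1-(1-\theta^2)^{n_e}}\le\theta\sqrt{n_e}.$$
Write the two laws as $(1-\tau_e)\nu+\tau_e\nu_{z_e}$, with a common part $\nu$. Independently for each $e$, put $e$ in $I$ with probability $\tau_e$. Draw its bits from $\nu_{z_e}$ if $e\in I$, and from $\nu$ otherwise. By Jensen's inequality,
$$\mathbb E|I|\le E\theta\sqrt{n/(hE)}\le\xi\kappa E.$$
So the arms are $(n,\xi)$-opaque.

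**The failure probability.** Suppose the learner uses at most $\xi^2nLG$ queries. Apply Lemma 3 to each bank separately. The exceptional probabilities average at most $5\xi$.

A bit computed from $\tilde Y$, $\mathbf e$ and independent rounding coins equals $\zeta$ with probability $1/2$. An arm named by $\tilde Y$ equals $a^*$ with probability $1/L\le1/2$. For both kinds of learner, therefore, $\mathbb E\bar A\le1/2+5\xi=0.525$. Markov's inequality gives
$$\Pr[\bar A\ge0.9]<0.584,\qquad\Pr[\bar\phi\ge0.01]\le0.05.$$
With probability greater than $1/3$, neither event occurs. Then (8) exceeds $\Lambda\theta G/200=3\varepsilon G\ge\varepsilon K$. So the learner fails with probability greater than $1/3$ on some fixed instance.

Finally, $LG\ge N/4$, $\theta=O(\varepsilon/h)$ and $E=32m\ell=\Omega((M/K)\log K)$. Hence
$$\xi^2nLG=\Omega\!\left(\frac{Nh^3}{\varepsilon^2}\cdot\frac MK\log K\right).\qquad∎$$

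### A.4 Thm. 2

*Proof.* Use the instance of Sec. 3. For $r\in[0,1]^{[D]\times\mathbb F_q}$, a coset $\zeta\in Z$ and a word $z\in Z^E$, define
$$f_e(\zeta;r)=\max_{y\in\zeta}\frac1q\sum_jr(v_{e,j},y_j),\qquad F(z;r)=\mathbb E_ef_e(z_e;r),\qquad\mu(r)=\mathbb E_e\frac1{q^2}\sum_{j,t}r(v_{e,j},t).$$
The value of the start state is $\gamma^2h\max_aF(z^a;r)$. Every feasible assignment satisfies $\sum_i\mu(r_i)\le1$. A uniform element of any coset has uniform coordinates, so $F(z;r)\ge\mu(r)$ for all $z$.

**The optimum.** Give agent $i$ the sites $(v,\sigma^*_v+i)$ for $v\in[D]$. These sets are disjoint because $q\ge K$. Since $W$ contains the constant vectors, $F(z^*;r_i)=1$ for every $i$. Hence $J^*=K\gamma^2h$.

**A random coset.** Write a uniform coset as $\zeta=y+W$ with $y$ uniform in $\mathbb F_q^q$. Then $f_e(\zeta;r)$ is the maximum of $q^2$ variables with a common mean. Each is an average of $q$ independent variables in $[0,1]$, and so is sub-Gaussian with variance proxy $1/(4q)$. The expected maximum exceeds the mean by at most $\sqrt{(\log q)/q}$. Averaging over $e$,
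$$\mathbb E_{e,\zeta}f_e(\zeta;r)\le\mu(r)+\xi. \tag{9}$$

**The offset.** For fixed $r$ and a uniform word $z$, (9) and Hoeffding's inequality give
$$\Pr[F(z;r)>\mu(r)+2\xi]\le\exp(-2\xi^2E)\le\exp(-2qD).$$
By a union bound over the $2^{qD}$ binary vectors, some $z^0$ satisfies $F(z^0;r)\le\mu(r)+2\xi$ for all binary $r$. Since $F$ is convex in $r$ and $\mu$ is linear, this extends to all $r$.

Put $r^\sigma(v,t)=r(v,t+\sigma_v)$. Then $F(z^0+H\sigma;r)=F(z^0;r^\sigma)$ and $\mu(r^\sigma)=\mu(r)$. So every decoy satisfies
$$F(z^a;r)\le\mu(r)+2\xi\le F(z^*;r)+2\xi\quad\text{for all }r. \tag{10}$$

**The learner's score.** Let $n=\lfloor\xi\kappa E\rfloor$. Choose $C'$ so that $n\ge1$, $\kappa E\ge2$ and $L\ge1/\xi$. The arms are $(n,\xi)$-opaque, with $I$ the set of checks drawn in the first $n$ samples. Since $nL=\Omega_{K,\eta}(NM)$, we can choose $c'$ with $c'NM\le\xi^2nL$. The exceptional probability in Lemma 3 is then at most $5\xi$.

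Let $(\tilde r_i)$ be the feasible assignment $\tilde Y$ of that lemma. Applying (10), Lemma 3 and (9) in turn,
$$\frac{\mathbb EJ(\hat R)}{\gamma^2h}\le\sum_i\mathbb Ef_{\mathbf e}(z^*_{\mathbf e};\hat r_i)+2K\xi\le\sum_i\mathbb Ef_{\mathbf e}(\zeta;\tilde r_i)+7K\xi\le1+8K\xi.$$

For a policy learner, Lemma 3 shows that each agent plays the good arm with probability at most $5\xi+1/L\le6\xi$. In units of $\gamma^2h$, such an agent contributes at most $1$. By (10), any other agent contributes at most $\mu(r_i)+2\xi$, whichever feasible $R$ is used. The expected score is again at most $1+8K\xi$ in these units.

Since $8\xi=\eta$, both bounds equal $(1/K+\eta)J^*$. They hold on average over the bank, and $J^*$ does not depend on the bank. So each holds for some fixed instance. ∎
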